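# A SHORT PROOF OF THE PREDICTION RATES FOR PARTIAL LEAST SQUARES IN HIGH-DIMENSIONAL REGRESSION

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the convergence rates obtained by Cook and Forzani (2019) for partial least squares (PLS) prediction in normal linear regression with a fixed, known number of components. Their three theorems follow from one bound, proved by comparing PLS with least squares on the relevant predictors. The rates require a normalization that is missing from their list of conditions: the squared norm of the covariance between predictors and response must be of the same order as the total variance of the relevant predictors. We show by example that the theorems as printed are false without it. With it, we prove all three in full, including the cases in which the rates do not tend to zero.

*MSC2020 subject classifications.* Primary 62J05; secondary 62F12.

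*Key words and phrases.* Abundant regressions, envelopes, Krylov subspaces.

## 1. Introduction

Partial least squares (PLS) regression predicts a response from a few linear combinations of the predictors, chosen with the help of the response. It was introduced for calibration problems in chemistry by Wold, Martens and Wold [17], and it is routinely applied when the number of predictors $p$ exceeds the sample size $n$. Its theory came later. Helland [12] described the estimator as least squares over a Krylov subspace, and Cook, Helland and Su [10] identified the population subspace as an envelope. Chun and Keleş [7] found a model in which consistency requires $p/n\to0$.

Cook and Forzani showed that PLS can nevertheless predict at the root-$n$ rate when many predictors are informative, first for one component [8] and then for any fixed number [9]. The three theorems of [9] are proved in a separate supplement, by calculations that the authors describe as depending heavily on higher-order normal moments.

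Several later studies are close to ours. Castelli, Gannaz and Marteau [6] bounded the in-sample error for a fixed design, and Castelli [5] bounded the distance between the projections onto the true and estimated Krylov subspaces in that setting. Finocchio and Krivobokova [11] derived Euclidean estimation rates in a latent factor model from the stability theory of Krylov subspaces. Lin, Shi and Wang [13] proved consistency of an importance-weighted PLS estimator under a stability condition modeled on [9]. Basa et al. [1] obtained limiting distributions for one component. These results concern other settings or other losses, and we know of no other proof of the multi-component rates of [9].

In this article we prove those rates by working with $n\times n$ Gram matrices. The Gram matrix of the predictors is the sum of two independent parts, one from the relevant predictors and one from the noise. Without the noise part, PLS is exactly least squares on the relevant predictors. The effect of adding it is controlled by one second-moment identity and the normal equations. The only Wishart calculation is an upper bound on the expected trace of a power. We use no lemma from [9].

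One qualification is necessary. Conditions C1–C5 of [9] do not by themselves imply the stated rates, as a compound symmetry example shows. What is missing is a normalization, our condition C6, that is used informally in [9, Sections 4.2–4.5]. We prove a general bound that does not assume C6 and deduce Theorems 1–3 of [9] under C1–C6. Our comparisons are with the published article, as we have not consulted its supplement.

Section 2 reviews PLS and Section 3 states the objective. Section 4 introduces the quantities that govern the rates and gives the counterexample. The results are in Section 5, and Section 6 discusses the method and its sources. All remaining proofs are in the Supplement that follows Section 6.

## 2. PLS review

Let $(y_i,X_i)$, $i=1,\dots,n$, be independent copies of a normal vector $(y,X)\in\mathbb R\times\mathbb R^p$, and write

$$y=\mu+\beta^T\{X-E(X)\}+\epsilon, \tag{2.1}$$

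where $\epsilon\sim N(0,\tau^2)$ is independent of $X$. Put $\Sigma=\operatorname{var}(X)$ and $\sigma=\operatorname{cov}(X,y)=\Sigma\beta$, with sample versions $\hat\Sigma$ and $\hat\sigma$.

The envelope $\mathcal H$ is the smallest $\Sigma$-invariant subspace containing $\beta$. If $d=\dim\mathcal H$, then $\mathcal H$ is spanned by the columns of $G=(\sigma,\Sigma\sigma,\dots,\Sigma^{d-1}\sigma)$. Choose an orthogonal matrix $(H,H_0)$ with $\operatorname{span}(H)=\mathcal H$. Then

$$\Sigma=H\Sigma_HH^T+H_0\Sigma_{H_0}H_0^T,$$

and the noise $H_0^TX$ is independent of $(y,H^TX)$.

With $\hat G=(\hat\sigma,\hat\Sigma\hat\sigma,\dots,\hat\Sigma^{d-1}\hat\sigma)$, the PLS estimator is

$$\hat\beta=\hat G(\hat G^T\hat\Sigma\hat G)^{-1}\hat G^T\hat\sigma. \tag{2.2}$$

It minimizes the centered residual sum of squares over $\operatorname{span}(\hat G)$. Our proof shows that the inverse in (2.2) exists with probability tending to one.

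We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $s(\cdot)$ for the smallest singular value. The relation $a\asymp b$ means that $a=O(b)$ and $b=O(a)$. Limits are taken as $n,p\to\infty$, and constants may depend on $d$.

## 3. Objective

For a new independent observation $X_N$, the quantities to be bounded are

$$D_N=(\hat\beta-\beta)^T\{X_N-E(X)\},\qquad V_{n,p}=\{(\hat\beta-\beta)^T\Sigma(\hat\beta-\beta)\}^{1/2}.$$

Given the data, $D_N\sim N(0,V_{n,p}^2)$. The two therefore have the same order in probability, and it is enough to study $V_{n,p}$.

## 4. Overarching considerations

### 4.1. Signal and noise

As in [9], let

$$\eta\asymp\operatorname{tr}(\Sigma_H),\quad \eta\ge1,\qquad \kappa\asymp\operatorname{tr}(\Sigma_{H_0}),\qquad \phi=\frac{\kappa}{n\eta}.$$

Dividing $X$ by $\sqrt\eta$ does not change the predictions. We therefore use the scaled quantities

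$$\Lambda_1=\Sigma_H/\eta,\qquad \Lambda_0=\Sigma_{H_0}/\eta,\qquad a=H^T\sigma/\sqrt\eta.$$

The effect of the noise will be measured by

$$\delta=\phi+n^{-1/2}\{\operatorname{tr}(\Lambda_0^2)+\operatorname{tr}(\Lambda_0^{2d})\}^{1/2}. \tag{4.1}$$

### 4.2. Asymptotic dependence

Let $C$ be the correlation matrix of $G^TX$. Cook and Forzani measure collinearity by $\rho\asymp\operatorname{tr}(C^{-1})$. The measure that arises in our proof is

$$\rho_*=\operatorname{tr}\{(G_H^T\Lambda_1G_H)^{-1}\},\qquad G_H=(a,\Lambda_1a,\dots,\Lambda_1^{d-1}a). \tag{4.2}$$

**Proposition 1.** *Suppose that $d$ is fixed and $\operatorname{var}(y)$ is bounded, and let $\theta=\|\sigma\|^2/\eta$. Then $\theta=O(1)$, $\rho/\theta=O(\rho_*)$ and $\rho_*=O(\rho/\theta^{2d})$. In particular, $\rho$ and $\rho_*$ are bounded away from $0$, and $\rho_*\asymp\rho$ if and only if $\|\sigma\|^2\asymp\eta$.*

### 4.3. Universal conditions

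The first five conditions are those of [9]. In C1 we have included the standing assumptions of their Section 3.

- **C1.** The data follow (2.1) and $(y,X)$ is nonsingular normal. The variance of $y$ is constant, $\beta^T\Sigma\beta\asymp1$, and $\tau$ is bounded away from $0$.
- **C2.** $\phi\to0$ and $\rho/\sqrt n\to0$.
- **C3.** $\eta=O(\kappa)$.
- **C4.** The dimension $d$ is known and fixed.
- **C5.** $\Sigma>0$ for each $p$.
- **C6.** $\|\sigma\|^2\asymp\eta$.

Since $\|\sigma\|^2\ge\lambda_{\min}(\Sigma_H)\,\beta^T\Sigma\beta$, condition C6 is automatic when the eigenvalues of $\Sigma_H$ are all of one order, and in particular when $d=1$. In the notation of [9, Section 4.5], it says that the limit $a_H$ of the scaled covariance $a$ is nonzero. It holds in the examples of [9, Sections 4.6 and 5.2].

### 4.4. Compound symmetry

The next proposition shows that C6 cannot be omitted.

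**Proposition 2.** *Let $z,z_0,z_1,\dots$ be independent standard normal variables, and put $X=(z+z_1,\dots,z+z_p)^T$ and $y=z_0+z_1$. Then C1–C5 hold with $d=2$, $\eta\asymp\kappa\asymp p$, $\rho\asymp1$ and $\Sigma_{H_0}=I_{p-2}$. If $n/p\to0$, then $V_{n,p}^2\ge1-o_p(1)$.*

In this example Theorems 1–3 of [9], as printed, give $D_N=O_p(n^{-1/2})$ and $V_{n,p}=O_p(n^{-1/2})$, whereas neither tends to zero. The large value of $\eta$ comes from the common factor $z$, which carries almost no information about $y$. Indeed $\|\sigma\|^2=1$.

The example also contradicts Proposition 1 of [9], according to which bounded $\rho$ forces $\Lambda_1$ to have a nonsingular limit. That assertion would have made C6 automatic for bounded $\rho$.

## 5. Asymptotic results

### 5.1. Orders of $D_N$ and $V_{n,p}$

The most general result uses neither C3 nor C6.

**Theorem 1.** *Assume C1, C4 and C5, and suppose that $\phi\to0$ and $\rho_*/n\to0$. Then $D_N$ and $V_{n,p}$ are*

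$$O_p(n^{-1/2}+\rho_*^{1/2}\delta).$$

The rates of Cook and Forzani follow by bounding $\delta$ in two ways. The next statement contains Theorems 1 and 3.I of [9].

**Theorem 2.** *Under C1–C6, $D_N$ and $V_{n,p}$ are*

$$O_p(\rho/\sqrt n)+O_p\{\rho^{1/2}n^{-1/2}(\kappa/\eta)^d\}.$$

*In particular, their order is*

I. $O_p\{n^{-1/2}(\kappa/\eta)^d\}$ *if* $\rho\asymp1$;

II. $O_p(\rho/\sqrt n)$ *if* $\kappa\asymp\eta$;

III. $O_p(\sqrt n\,\phi)$ *if* $d=1$.

The following contains Theorems 2 and 3.II of [9], where the trace condition is imposed for all $h\le4d-1$.

**Theorem 3.** *Assume C1–C6 and $\operatorname{tr}(\Sigma_{H_0}^h)=O(\kappa)$ for $h=2$ and $h=2d$. Then $D_N$ and $V_{n,p}$ are*

$$O_p(\rho/\sqrt n)+O_p(\sqrt{\rho\phi}).$$

*In particular, their order is*

I. $O_p(\sqrt\phi)$ *if* $\rho\asymp1$;

II. $O_p(\rho/\sqrt n)$ *if* $\kappa\asymp\eta$;

III. $O_p(\sqrt\phi)$ *if* $d=1$.

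When $d=1$, the bound of Theorem 1 is of order

$$n^{-1/2}+\frac{\operatorname{tr}(\Sigma_{H_0})}{n\|\sigma\|^2}+\frac{\operatorname{tr}^{1/2}(\Sigma_{H_0}^2)}{\sqrt n\,\|\sigma\|^2}.$$

For $\phi\to0$ it therefore also gives the finer single-component rate of [8], quoted as (5.1) in [9].

### 5.2. Bounded noise eigenvalues

Assume C1–C6, and suppose that the eigenvalues of $\Sigma_{H_0}$ are bounded away from $0$ and $\infty$. Then Theorem 1 gives

$$D_N=O_p\left\{n^{-1/2}+\rho^{1/2}\left(\frac{p}{n\eta}+\frac{\sqrt p}{\eta\sqrt n}\right)\right\}.$$

This can be strictly better than Theorem 3. If $\rho\asymp1$, $\eta\asymp\sqrt p$ and $p=O(n)$, it is $O_p(n^{-1/2})$, while Theorem 3 gives $O_p(p^{1/4}n^{-1/2})$.

## 6. Discussion

### 6.1. Why the proof is short

We compare PLS with the least squares fit on $H^TX$ computed from the same sample. Every term in the difference of the two Krylov matrices then contains the noise Gram matrix, which is independent of everything else. Such terms can be bounded one at a time by their norms. No cancellation is needed, and $(\hat G^T\hat\Sigma\hat G)^{-1}$ is never expanded.

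Sections S1–S4 give the whole proof of Theorem 1 when its bound tends to zero. Section S5 is needed only because the theorems also make assertions when it does not.

### 6.2. Sources of the ideas

The model and the rates in Theorems 2 and 3 are due to Cook and Forzani [9]. The Gram matrix form of PLS is well known; see [15, 4].

Perturbing the Krylov matrix and dividing by its smallest singular value is standard in least squares theory [16]. It was applied to fixed-design PLS in [5, 6], where traces of even powers also appear. The lower bounds on the diagonal of $G^T\Sigma G$ assumed in [6] play a role similar to C6.

Splitting a Gram matrix into independent leading and trailing parts is familiar from work on benign overfitting [2]. Lemma S1(c) is an instance of the matrix Rosenthal inequality [14], which we prove directly. The resolvent identity in Section S5 is a device from the study of finite-rank perturbations of random matrices [3].

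### 6.3. Limitations

As in [9], the data are normal, the response is univariate and $d$ is fixed and known. Condition C6 is sufficient for the printed rates and cannot simply be deleted, but we do not claim that it is necessary in every regression. When it fails, Theorem 1 still applies provided that $\rho_*/n\to0$.

## SUPPLEMENT: PROOFS

The hypotheses of Theorem 1 are in force in Sections S1–S5.

### S1. Gram matrix form

Let $m=n-1$, and let $\Gamma$ be an $m\times n$ matrix with orthonormal rows orthogonal to $1_n$. Define

$$F=(F_1,F_0)=\frac{\Gamma(X_1,\dots,X_n)^T(H,H_0)}{\sqrt{m\eta}},\qquad Y=\frac{\Gamma(y_1,\dots,y_n)^T}{\sqrt m},\qquad b=\sqrt\eta\,H^T\beta.$$

Then $Y=F_1b+\varepsilon$, where $F_1$, $F_0$ and $\varepsilon$ are independent. Their rows are independent centered normals with variances $\Lambda_1/m$, $\Lambda_0/m$ and $\tau^2/m$. Put

$$K_1=F_1F_1^T,\qquad K_0=F_0F_0^T,\qquad K=FF^T=K_1+K_0,$$

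$$A=(K_1Y,\dots,K_1^dY),\qquad \hat A=(KY,\dots,K^dY),\qquad B=\Lambda_0^{1/2}F_0^T.$$

The columns of $(H,H_0)^T\hat G$ are positive multiples of $F^TK^{j-1}Y$, $j=1,\dots,d$. When $\hat A$ has rank $d$, the least squares description of $\hat\beta$ therefore gives $\sqrt\eta\,(H,H_0)^T\hat\beta=F^Tv$, where

$$v=\sum_{j=1}^dc_jK^{j-1}Y,\qquad c=(\hat A^T\hat A)^{-1}\hat A^TY.$$

Consequently,

$$V_{n,p}^2=\|\Lambda_1^{1/2}(F_1^Tv-b)\|^2+\|Bv\|^2. \tag{S1}$$

Let $Z_1=F_1\Lambda_1^{-1/2}$ and $Z=(Z_1,\varepsilon/\tau)$. The $m\times(d+1)$ matrix $Z$ has independent $N(0,1/m)$ entries and is independent of $F_0$. We use two facts about a matrix $M$ that depends only on $F_0$:

$$E\|MZ\|_F^2=(d+1)\,m^{-1}E\|M\|_F^2, \tag{S2}$$

$$Z^TMZ=m^{-1}\operatorname{tr}(M)I+O_p(n^{-1/2})\quad\text{if } M=M^T,\ \|M\|\le1. \tag{S3}$$

The second holds because, given $M$, the first term on the right is the mean of $Z^TMZ$ and each entry has variance at most $2/m$. In particular, $Z^TZ=I+O_p(n^{-1/2})$.

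The matrix $U=(F_1,Y)$ is $Z$ times a nonrandom matrix with squared Frobenius norm $\operatorname{tr}(\Lambda_1)+\operatorname{var}(y)=O(1)$. Hence $\|U\|=O_p(1)$.

### S2. Moments of the noise

Let $W=F_0^TF_0$ and $\mu_h=m^{-1}E\operatorname{tr}(K_0^h)$. Thus $\mu_0=1$, and $\mu_h=m^{-1}E\operatorname{tr}(W^h)$ for $h\ge1$.

**Lemma S1.** (a) $\mu_i\mu_j\le\mu_{i+j}$ *for $i,j\ge0$. For each fixed $h\ge2$,*

(b) $m^{-1}E\operatorname{tr}(\Lambda_0W^{h-1})\le\mu_h$;

(c) $\mu_h=O\{\phi^h+n^{-1}\operatorname{tr}(\Lambda_0^h)\}$.

*Proof.* The $\mu_h$ are the moments of a nonnegative random variable, namely a uniformly chosen eigenvalue of $K_0$. Lyapunov's inequality gives (a).

For any random $W'$ with $0\le W'\le W$, Hölder's inequality for traces and then Jensen's inequality give

$$m^{-1}E\operatorname{tr}(\Lambda_0W'^{\,h-1})\le\{m^{-1}\operatorname{tr}(\Lambda_0^h)\}^{1/h}\mu_h^{1-1/h}. \tag{S4}$$

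Since $E(W)=\Lambda_0$, convexity gives $m^{-1}\operatorname{tr}(\Lambda_0^h)\le\mu_h$. Taking $W'=W$ proves (b).

For (c), let $x^T$ be the first row of $F_0$ and put $W'=W-xx^T$. By exchangeability of the rows, $\mu_h=E\{x^T(W'+xx^T)^{h-1}x\}$. Each of the $2^{h-1}$ terms in the expansion has the form $\prod_{l=0}^rx^TW'^{\,i_l}x$ with $\sum_li_l=h-1-r$.

Define $g\ge0$ by $x^TW'^{\,h-1}x=\|x\|^2g^{h-1}$. Jensen's inequality gives $x^TW'^{\,i}x\le\|x\|^2g^i$ for $i\le h-1$. Each term is therefore at most

$$\|x\|^{2(r+1)}g^{h-1-r}\le\|x\|^{2h}+x^TW'^{\,h-1}x.$$

By Minkowski's inequality, $E\|x\|^{2h}\le(2h-1)!!\,\{\operatorname{tr}(\Lambda_0)/m\}^h=O(\phi^h)$. Since $x$ and $W'$ are independent, (S4) yields

$$\mu_h\le O(\phi^h)+2^{h-1}\{m^{-1}\operatorname{tr}(\Lambda_0^h)\}^{1/h}\mu_h^{1-1/h}.$$

One of the two terms on the right is at least $\mu_h/2$, and (c) follows. ∎

Because $\phi\to0$, and $t^{2k}\le t^2+t^{2d}$ for $t\ge0$ and $1\le k\le d$, part (c) implies

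$$\mu_{2k}=O(\delta^2),\qquad k=1,\dots,d. \tag{S5}$$

### S3. The Krylov matrices

**Lemma S2.** *The quantities $\|\hat A-A\|$, $\|K_0K^{j-1}Y\|$ and $\|BK^{j-1}Y\|$, $j=1,\dots,d$, are all $O_p(\delta)$.*

*Proof.* We have $\|K_0^i\|_F^2=\operatorname{tr}(K_0^{2i})$ and $\|BK_0^i\|_F^2=\operatorname{tr}(\Lambda_0W^{2i+1})$. By (S2) and Lemma S1(b), for each $i\ge0$,

$$\|K_0^iU\|=O_p(\mu_{2i}^{1/2}),\qquad \|BK_0^iU\|=O_p(\mu_{2i+2}^{1/2}).$$

Let $L$ be a product of at most $d$ factors, each $K_0$ or $K_1$, of which $k$ equal $K_0$. Then

$$LY=(K_0^{i_0}F_1)F_1^T\,(K_0^{i_1}F_1)F_1^T\cdots(K_0^{i_r}Y),\qquad i_0+\dots+i_r=k.$$

Multiplying the bounds for the factors and using Lemma S1(a), we get

$$\|LY\|=O_p(\mu_{2k}^{1/2}),\qquad \|BLY\|=O_p(\mu_{2k+2}^{1/2}).$$

Now expand the powers of $K=K_0+K_1$. The vectors $K^jY-K_1^jY$ and $K_0K^{j-1}Y$ are sums of terms $LY$ with $1\le k\le d$. The vector $BK^{j-1}Y$ is a sum of terms $BLY$ with $0\le k\le d-1$. Apply (S5). ∎

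**Lemma S3.** *Both $1/s(A)$ and $1/s(\hat A)$ are $O_p(\rho_*^{1/2})$.*

*Proof.* By (S3), $\tilde\Lambda=F_1^TF_1$ and $\tilde a=F_1^TY$ differ from the bounded quantities $\Lambda_1$ and $a=\Lambda_1b$ by $O_p(n^{-1/2})$. Hence

$$A=F_1(\tilde a,\tilde\Lambda\tilde a,\dots,\tilde\Lambda^{d-1}\tilde a)=Z_1\{\Lambda_1^{1/2}G_H+O_p(n^{-1/2})\}.$$

By (4.2), $s(\Lambda_1^{1/2}G_H)\ge\rho_*^{-1/2}$. Since $s(Z_1)\to1$ in probability and $\rho_*/n\to0$, it follows that $s(A)\ge\{1-o_p(1)\}\rho_*^{-1/2}$.

If $\rho_*^{1/2}\delta\to0$, the claim for $\hat A$ follows from Lemma S2 and $s(\hat A)\ge s(A)-\|\hat A-A\|$. Section S5 proves it without that assumption. ∎

### S4. Proof of Theorem 1

By Lemma S3, both $A$ and $\hat A$ have rank $d$ with probability tending to one. On that event $\operatorname{span}(A)=\operatorname{span}(F_1)$. Let $P$ be the projection onto this subspace.

The PLS residual $r=Y-Kv=Y-\hat Ac$ satisfies $\hat A^Tr=0$ and $\|r\|\le\|Y\|$. Thus $A^Tr=(A-\hat A)^Tr$, and Lemmas S2 and S3 give

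$$\|Pr\|\le\frac{\|A^Tr\|}{s(A)}\le\frac{\|\hat A-A\|\,\|Y\|}{s(A)}=O_p(\rho_*^{1/2}\delta).$$

Also $\|c\|\le\|Y\|/s(\hat A)=O_p(\rho_*^{1/2})$, so Lemma S2 gives

$$\|K_0v\|+\|Bv\|=O_p(\rho_*^{1/2}\delta).$$

Finally,

$$Z_1\Lambda_1^{1/2}(F_1^Tv-b)=K_1v-F_1b=\varepsilon-r-K_0v,$$

and the left side is unchanged by $P$. From (S1),

$$V_{n,p}\le\frac{\|P\varepsilon\|+\|Pr\|+\|K_0v\|}{s(Z_1)}+\|Bv\|.$$

Since $\|P\varepsilon\|^2\sim\tau^2\chi_d^2/m$, the right side is $O_p(n^{-1/2}+\rho_*^{1/2}\delta)$. ∎

### S5. Completion of Lemma S3

For a polynomial $f(t)=\sum_{j=0}^df_jt^j$, let $|f|$ be the Euclidean norm of its coefficients. The $O_p$ terms in this section do not depend on $f$. We will show that

$$|f|\le O_p(\rho_*^{1/2})\,\|f(K)Y\|. \tag{S6}$$

The case $f_0=0$ is the required bound on $1/s(\hat A)$.

*Step 1: the inequality for $K_1$.* Let $P$ be the projection onto $\operatorname{span}(F_1)$. We have $f(K_1)Y=f_0Y+A(f_1,\dots,f_d)^T$, so $(I-P)f(K_1)Y=f_0(I-P)\varepsilon$. Here $\|(I-P)\varepsilon\|^2\sim\tau^2\chi^2_{m-d}/m$ and $\tau$ is bounded away from $0$. Thus $|f_0|\le O_p(1)\|f(K_1)Y\|$. The bound on $1/s(A)$, already proved, controls the other coefficients and gives

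$$|f|\le O_p(\rho_*^{1/2})\,\|f(K_1)Y\|. \tag{S7}$$

*Step 2: the noise only shifts the resolvent.* For $k=1,\dots,d$, put $R_k=(K_0+kI)^{-1}$ and $\omega_k=m/\operatorname{tr}(R_k)$. By Jensen's inequality,

$$k\le\omega_k\le k+m^{-1}\operatorname{tr}(K_0)=k+O_p(\phi),$$

so $\omega_k\to k$ in probability. Let $\Pi=Z(Z^TZ)^{-1}Z^T$, the projection onto $\operatorname{span}(F_1,Y)$. Applying (S3) to $R_k-\omega_k^{-1}I$ gives $\Pi R_k\Pi=\omega_k^{-1}\Pi+O_p(n^{-1/2})$.

The vector $u=(K+kI)^{-1}Y$ satisfies $\|u\|\le\|Y\|$ and $u=R_k(Y-K_1\Pi u)$. The vector $Y-K_1\Pi u$ lies in the range of $\Pi$ and has norm $O_p(1)$. Hence $\omega_k\Pi u=Y-K_1\Pi u+O_p(n^{-1/2})$, that is,

$$\Pi(K+kI)^{-1}Y=(K_1+\omega_kI)^{-1}Y+O_p(n^{-1/2}). \tag{S8}$$

*Step 3: partial fractions.* Given $f$, define $\alpha\in\mathbb R^{d+1}$ and then the polynomial $\tilde f$ by

$$\frac{f(t)}{\prod_{k=1}^d(t+k)}=\alpha_0+\sum_{k=1}^d\frac{\alpha_k}{t+k},\qquad \frac{\tilde f(t)}{\prod_{k=1}^d(t+\omega_k)}=\alpha_0+\sum_{k=1}^d\frac{\alpha_k}{t+\omega_k}.$$

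The map $f\mapsto\alpha$ is a fixed linear bijection. The linear map $f\mapsto\tilde f$ tends to the identity in probability, because $\omega_k\to k$. Using $\prod_k(K+kI)\ge I$, then projecting by $\Pi$ and applying (S8), we find

$$\begin{aligned}
\|f(K)Y\|&\ge\Big\|\alpha_0Y+\sum_k\alpha_k(K+kI)^{-1}Y\Big\|\\
&\ge\Big\|\alpha_0Y+\sum_k\alpha_k(K_1+\omega_kI)^{-1}Y\Big\|-O_p(n^{-1/2})|f|\\
&\ge\frac{\|\tilde f(K_1)Y\|}{\prod_k(\|K_1\|+\omega_k)}-O_p(n^{-1/2})|f|.
\end{aligned}$$

The denominator is $O_p(1)$. Applying (S7) to $\tilde f$ gives

$$|f|\le O_p(\rho_*^{1/2})\|f(K)Y\|+O_p\{(\rho_*/n)^{1/2}\}|f|.$$

The last coefficient is $o_p(1)$, which proves (S6). ∎

### S6. Proofs of Theorems 2 and 3

By C6 and Proposition 1, $\rho_*\asymp\rho$. Condition C2 then implies the hypotheses of Theorem 1, and $n^{-1/2}=O(\rho/\sqrt n)$. It remains to bound $\delta$.

For Theorem 2, use $\operatorname{tr}(\Lambda_0^h)\le\{\operatorname{tr}(\Lambda_0)\}^h\asymp(\kappa/\eta)^h$ and $\phi\le n^{-1/2}\kappa/\eta$. By C3, $\kappa/\eta$ is bounded away from $0$, so $\delta=O\{n^{-1/2}(\kappa/\eta)^d\}$.

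For Theorem 3, $\eta\ge1$ gives $n^{-1}\operatorname{tr}(\Lambda_0^h)=O\{\kappa/(n\eta^h)\}=O(\phi)$ for $h=2$ and $h=2d$. Since $\phi\to0$, we get $\delta=O(\sqrt\phi)$.

Cases I–III of both theorems follow by substitution. We use that $\kappa/\eta$ and $\rho$ are bounded away from $0$, and that $C=1$ when $d=1$. ∎

### S7. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Take the columns $h_i$ of $H$ to be eigenvectors of $\Sigma$, with eigenvalues $\lambda_i$. Put $t_i=\lambda_i/\eta=O(1)$ and $\nu_i=(h_i^T\sigma)^2/\lambda_i$. Then

$$\sum_i\nu_i=\beta^T\Sigma\beta=O(1),\qquad \sum_i\nu_it_i=\theta,$$

so $\theta=O(1)$. The matrix $G_H^T\Lambda_1G_H$ has correlation matrix $C$ and diagonal entries $\gamma_j=\sum_i\nu_it_i^{2j}$. Therefore

$$\rho_*=\sum_{j=1}^d(C^{-1})_{jj}/\gamma_j.$$

Boundedness of the $t_i$ gives $\gamma_j=O(\theta)$, and Jensen's inequality gives $\theta^{2j}=O(\gamma_j)$. These bounds, together with $\operatorname{tr}(C^{-1})\ge d$, prove all the assertions. ∎

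*Proof of Proposition 2.* Let $e_1$ be the first coordinate vector. Here

$$\Sigma=I_p+1_p1_p^T,\qquad \sigma=e_1,\qquad \beta=e_1-\frac{1_p}{p+1},$$

with $\operatorname{var}(y)=2$, $\beta^T\Sigma\beta=p/(p+1)$ and $\tau^2>1$. The envelope is $\operatorname{span}(e_1,1_p)$. The eigenvalues of $\Sigma_H$ are $p+1$ and $1$, and $\Sigma_{H_0}=I_{p-2}$. Thus $\eta\asymp\kappa\asymp p$ and $\phi\asymp1/n$. Moreover,

$$G^T\Sigma G=\begin{pmatrix}2&p+3\\p+3&p^2+3p+4\end{pmatrix}.$$

The off-diagonal entry of $C$ tends to $1/\sqrt2$, so $\operatorname{tr}(C^{-1})\to4$. This verifies C1–C5.

Let $Q$ be the projection onto the orthogonal complement of $1_p$. The columns of $\hat G$ are linear combinations of the $X_i$, so $Q\hat\beta$ lies in $\mathcal R=\operatorname{span}(QX_1,\dots,QX_n)$. The $QX_i$ are independent standard normal vectors in a space of dimension $p-1$. For $n<p$, the subspace $\mathcal R$ is therefore uniformly distributed among its $n$-dimensional subspaces.

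Let $P_{\mathcal R}$ be the projection onto $\mathcal R$. Since $\|Q\beta\|^2=1-1/p$, we have $E\|P_{\mathcal R}Q\beta\|^2=n/p$. As $\Sigma\ge I_p$,

$$V_{n,p}^2\ge\|Q\hat\beta-Q\beta\|^2\ge\|Q\beta\|^2-\|P_{\mathcal R}Q\beta\|^2=1-p^{-1}-O_p(n/p).\qquad∎$$
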